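\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OO}{\mathcal O}
\newcommand{\Vh}{\mathcal V_h}
\newcommand{\Uad}{U_{\rm ad}}
\newcommand{\Uh}{U_{\rm ad}^{h,\tau}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}

\title{A Neumann boundary control problem with multiplicative boundary noise:
Signorini and state-constrained limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a parabolic Neumann boundary control problem on a convex
polytope, where the It\^o boundary noise is multiplied by a function $\sigma$ of
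the trace of the state. The function $\sigma$ is Lipschitz, $|\sigma|$ grows
linearly at infinity, and the extreme zeros of $\sigma$ are $a\le b$. The
covariance kernel is continuous and positive on the diagonal, the initial state
is zero, the zero control is admissible, and the filtration is general. We use a
monotone finite element scheme with $\tau=O(h^2)$. If $a\le0\le b$, the discrete
states converge in probability, uniformly in the control, to the solution of a
noise-free Signorini problem with obstacles $a$ and $b$, and the discrete optimal
controls converge to the solution of a noise-free problem with the pointwise
state constraint $a\le y\le b$. Otherwise the optimal costs tend to infinity. On
domains admitting such schemes, the same results hold for a stochastic dynamical
boundary condition with vanishing heat capacity.
\end{abstract}

\section{Introduction}
Fix a complete probability space $(\Omega,\mathcal F,\PP)$, a filtration
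$\mathbb F=\{\mathcal F_t\}_{t\ge0}$ satisfying the usual conditions, and a
bounded convex polytope $\OO\subset\mathbb R^d$ ($d=1,2,3$) with boundary
$\Gamma$ and outward normal $n$. Put $\OO_T=(0,T)\times\OO$ and
$\Gamma_T=(0,T)\times\Gamma$. Let $W$ be a $Q$-Wiener process in $L^2(\Gamma)$
relative to $\mathbb F$, with $\E W(t,x)W(t,x')=tq(x,x')$. The model problem is
to minimize
\begin{equation}\label{eq:model}
 \mathcal J(u,y):=\frac12\E\nm{y-y_d}_{L^2(\OO_T)}^2
 +\frac\nu2\E\nm{u}_{L^2(\Gamma_T)}^2
\end{equation}
over the set $\Uad$ of progressively measurable controls with
$u_*\le u\le u^*$, subject to the formal It\^o equation
\begin{equation}\label{eq:state}
 \begin{cases}
  \partial_ty-\Delta y+y=0&\text{in }\OO_T,\\
  \partial_ny=u+\sigma(y)\dot W&\text{on }\Gamma_T,\\
  y(0)=0&\text{in }\OO.
 \end{cases}
\end{equation}
Here $\nu,T>0$, and $y_d\in L^2(\Omega\times\OO_T)$ is progressively measurable.
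The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $q$ is continuous, and $q(x,x)>0$ for all $x\in\Gamma$.
\item[(A2)] $\sigma:\mathbb R\to\mathbb R$ is Lipschitz with constant $L$, has a
zero, and satisfies $\liminf_{|r|\to\infty}|\sigma(r)|/|r|>0$. Its smallest and
largest zeros are denoted by $a$ and $b$.
\item[(A3)] $u_*$ and $u^*$ are constants with $u_*\le0\le u^*$.
\end{itemize}

Zhou and Li \cite{ZL} analyzed this problem with additive noise. They proved that
a finite element and backward Euler discretization converges, with the rate
$O(\tau^{1/4-\epsilon}+h^{1/2-\epsilon})$ for the natural filtration, and they
left multiplicative noise open, particularly for general filtration. When the
coefficient depends on the trace of the state, the first question is what the
discretization should converge to. On the boundary, the response to a unit
impulse of flux decays like $t^{-1/2}$. The variance of the trace therefore
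contains the divergent integral $\int_0^t(t-s)^{-1}\dd s$, however smooth the
noise is in space, and $\sigma(y)$ has no evident meaning.

We summarize the related work as follows. Equations with boundary noise are
treated in \cite{DZ93,Ma,SV}, and their optimal control in \cite{DFT}. The
hypotheses of the $L^p$ theory of Schnaubelt and Veraar \cite{SV} require a
coefficient that is Lipschitz on a space $H^{s,p}$ with $s<1/p$, where there is
no trace. For discretizations of stochastic parabolic control problems we refer
to \cite{BST,PW,ZL}, and for a positivity-preserving finite element method for
a stochastic heat equation to \cite{HLD}. Noise depending on the trace is well
defined under a dynamical boundary condition; see \cite{CS,FSTT}. Wang and Duan
\cite{WD} studied the fast limit of such a condition for additive noise.
Gerencs\'er and Hairer \cite{GH} found a Neumann condition that degenerates to
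a Dirichlet condition for the $\Phi^4_3$ equation, where the noise is additive
and acts in the interior.

The closest results come from statistical mechanics. For $d=1$ and linear
$\sigma$, equation \eqref{eq:state} is a continuum analogue of the marginal
disordered pinning model. Giacomin, Lacoin and Toninelli \cite{GLT} and Berger
and Lacoin \cite{BL} proved that arbitrarily weak disorder shifts the critical
point of that model, which suggests an absorbing boundary in this linear case.
Wei and Yu \cite{WY} obtained a nontrivial limit of the linear model when the
noise strength tends to zero at a critical logarithmic rate. Dunlap and Gu
\cite{DG} treated nonlinear coefficients for the related two-dimensional
stochastic heat equation, also with logarithmically attenuated noise. To our
knowledge, the limit of approximations to \eqref{eq:state} had not been
identified for coefficients as in (A2) at fixed noise strength.

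We show that the noise vanishes in the limit, but leaves behind a different
boundary condition. Our approximation is a monotone version of the scheme in
\cite{ZL}. It uses mass lumping, truncated increments, $\tau=O(h^2)$, and meshes
satisfying the discrete maximum principle.
\begin{itemize}
\item If $a\le0\le b$, the states converge in probability to the solution of the
heat equation in \eqref{eq:state} with the Signorini condition
$\partial_ny+\partial I_{[a,b]}(y)\ni u$, where $I_{[a,b]}$ is the convex
indicator function. The convergence is uniform over all adapted controls. The
limit is independent of $q$, and depends on $\sigma$ only through $a$ and $b$.
\item If $a\le0\le b$, the optimal controls and states converge strongly to those
of the noise-free Neumann problem with the state constraint $a\le y\le b$. No
state constraint is imposed in the discrete problems.
\item If $0\notin[a,b]$, the optimal costs tend to infinity. For example, let
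$\sigma(r)=1+\beta r$. The case $\beta=0$ is that of \cite{ZL}. For every
$\beta\ne0$ the optimal costs diverge, while the states converge in probability
to the solution with Dirichlet value $-1/\beta$, whatever the control.
\end{itemize}
On domains that admit such meshes, we prove the same statements for the
undiscretized equation with a dynamical boundary condition, as the heat capacity
of the boundary tends to zero. Thus the effect does not come from the mesh.

The proof has three ingredients. First, a martingale bounded in $L^1$ has a tight
square function. Together with the divergent integral above, this forces the
trace into $[a,b]$. The use of the square function is in the spirit of the
overlap criterion for directed polymers \cite{CH,CSY}. Second, a solution of the
heat equation with bounded boundary values has half a time derivative in a weak
norm, which leaves no room for a martingale part. Third, a discrete Hopf lemma
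shows that the flux is altered only where the limit touches an obstacle. Neither
a backward stochastic equation nor a martingale representation is used, so the
filtration is arbitrary.

Section~\ref{sec:pre} defines the limit problems and the dynamical boundary
condition. Section~\ref{sec:disc} gives the discrete problem and the main
theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl}
lists what remains open.

\section{Preliminaries}\label{sec:pre}
\noindent{\bf Conventions.} The inner product of $L^2(\OO)$ is $(\cdot,\cdot)$.
We write $r_+=\max(r,0)$ and $r\wedge s=\min(r,s)$, and $\mathcal P_{[r,s]}$ is
the projection of $\mathbb R$ onto $[r,s]$. Traces are not marked in the
notation. A face of $\OO$ means a closed face of dimension $d-1$.

\medskip\noindent{\bf Definitions of $S$ and $z_b$.} For $v\in L^2(\Gamma_T)$, let
$Sv$ be the weak solution of
\[
 \partial_ty-\Delta y+y=0,\qquad\partial_ny=v,\qquad y(0)=0.
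\]
The energy identity gives
\begin{equation}\label{eq:energy}
 \nm{Sv}_{L^2(0,T;H^1(\OO))}^2\le\int_{\Gamma_T}v\,Sv.
\end{equation}
By the Aubin--Lions lemma, $S$ is compact from $L^2(\Gamma_T)$ into both
$L^2(\OO_T)$ and $L^2(\Gamma_T)$. If $v$ is bounded, then $Sv$ is continuous on
$\overline{\OO_T}$ \cite[Theorem 5.5]{Tr}. We denote by $z_b$ the solution of the
same equation with zero initial value and the Dirichlet condition $z_b=b$ on
$\Gamma_T$.

\medskip\noindent{\bf The Signorini problem.} Let $a\le0\le b$, and let $u$ be a
function on $\Gamma_T$ with values in $[u_*,u^*]$. We define $z(u):=Sv$, where
$v$ takes values in $[u_*,u^*]$ and $z=Sv$ satisfies
\begin{equation}\label{eq:sig}
 a\le z\le b,\qquad(u-v)_+(b-z)=0,\qquad(v-u)_+(z-a)=0\qquad\text{on }\Gamma_T.
\end{equation}
We recall why this is well defined. For $\lambda>0$, let $z_\lambda=Sv_\lambda$
solve the problem with the Lipschitz boundary condition
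$v_\lambda=\mathcal P_{[\lambda(a-z_\lambda),\lambda(b-z_\lambda)]}u$. Testing
with $(z_\lambda-b)_+$ and $(a-z_\lambda)_+$ gives $a\le z_\lambda\le b$. Hence
$v_\lambda$ lies between $0$ and $u$, and the two products in \eqref{eq:sig} are
$O(1/\lambda)$. Since $S$ is compact, any weak limit of $v_\lambda$ as
$\lambda\to\infty$ satisfies \eqref{eq:sig}. For two solutions with data $u$ and
$u'$, \eqref{eq:sig} gives $(v-v')(z-z')\le(u-u')(z-z')$. Thus
\eqref{eq:energy} yields uniqueness and
\begin{equation}\label{eq:lip}
 \nm{z(u)-z(u')}_{L^2(\OO_T)}\le C\nm{u-u'}_{L^2(\Gamma_T)}.
\end{equation}
Now let $\hat v$ be bounded and $\hat z=S\hat v$. Apply \eqref{eq:energy} to
$\hat v-v=(\hat v-u)+(u-v)$ and use \eqref{eq:sig}. This gives
\begin{equation}\label{eq:defect}
 \nm{\hat z-z(u)}_{L^2(\OO_T)}^2\le\int_{\Gamma_T}
 (u-\hat v)_+|b-\hat z|+(\hat v-u)_+|\hat z-a|
 +(u^*-u_*)\dist(\hat z,[a,b]).
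\end{equation}
For random $u$, both $Su$ and $z(u)$ are defined pathwise.

\medskip\noindent{\bf The state-constrained problem.} For $a\le0\le b$, consider
\begin{equation}\label{eq:limit}
 \min\big\{\mathcal J(u,Su):u\in\Uad,\ a\le Su\le b\text{ in }\OO_T
 \text{ almost surely}\big\}.
\end{equation}
The feasible set is closed and convex and contains $0$. The cost is strongly
convex, so there is a unique solution $\bar u$.

\medskip\noindent{\bf The dynamical boundary condition.} Give the boundary a heat
capacity $\varepsilon>0$; that is, replace the boundary condition in
\eqref{eq:state} by
\begin{equation}\label{eq:dyn}
 \varepsilon(\mathrm dy+y\dd t)+\partial_ny\dd t=u\dd t+\sigma(y)\dd W.
\end{equation}
Let $H_\varepsilon=L^2(\OO)\times L^2(\Gamma)$, with the inner product
$(v,w)_\varepsilon=(v,w)+\varepsilon\int_\Gamma vw$. Let $-A_\varepsilon$ be the
operator associated with the form $(\nabla v,\nabla w)+(v,w)_\varepsilon$ on
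$H^1(\OO)$. For $g\in L^2(\Gamma)$ put
$E(t)g=e^{tA_\varepsilon}(0,g/\varepsilon)$. The solution
$y=y_\varepsilon(u)$ is defined by
\begin{equation}\label{eq:mild}
 y(t)=\int_0^tE(t-s)\big(u(s)\dd s+\sigma(y(s)|_\Gamma)\dd W(s)\big).
\end{equation}
Since $q$ is bounded, the noise coefficient is Lipschitz from $H_\varepsilon$ to
the Hilbert--Schmidt operators. Hence \eqref{eq:mild} has a unique solution, and
$\sup_t\E\nm{y(t)}_{H_\varepsilon}^2\le C_\varepsilon$ for all $u\in\Uad$
\cite[Chapter 7]{DZ}.

\section{Discrete stochastic optimal control problem}\label{sec:disc}
Let $\mathcal K_h$ belong to a shape regular, quasi-uniform family of conforming
simplicial triangulations of $\OO$, with mesh size $h$. Let $\Vh$ be the space of
continuous piecewise linear functions, with nodes $x_i$ and nodal basis $e_i$.
We write $v^i=v(x_i)$. Let $\tau=T/J$ and $t_j=j\tau$. We assume, for a fixed
$c_0>0$, that
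\begin{equation}\label{eq:mesh}
 k_{il}:=-(\nabla e_i,\nabla e_l)\ge0\quad(i\ne l),\qquad\tau\le c_0h^2.
\end{equation}
The first condition holds on nonobtuse meshes. Such families exist on intervals
and boxes, and on every polygon (refine the triangulation of \cite{BGR}
uniformly).

To treat \eqref{eq:state} and \eqref{eq:dyn} together, we allow a parameter
$\varepsilon\in[0,1]$. The choice $\varepsilon=0$ discretizes \eqref{eq:state}.
Put
\[
 s_i=\int_\Gamma e_i,\qquad m_i=\int_\OO e_i+\varepsilon s_i,\qquad
 \rho^i=s_i/m_i,
\]
and, for $v,w\in\Vh$,
\[
 (v,w)_h=\sum_im_iv^iw^i,\qquad\dual{v,w}_h=\sum_is_iv^iw^i,\qquad
 a_h(v,w)=(\nabla v,\nabla w)+(v,w)_h.
\]
Products and nonlinear functions of elements of $\Vh$ are taken node by node. At
boundary nodes, define
\[
 \xi_j^i=\mathcal P_{[-\kappa,\kappa]}\big(W(t_{j+1},x_i)-W(t_j,x_i)\big),
 \qquad\kappa=\big(2L\max_i\rho^i\big)^{-1}.
\]
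These variables are centered and independent of $\mathcal F_{t_j}$.

Let $\Gamma_i\subset\Gamma$ be the barycentric dual cell of a boundary node
$x_i$; it has measure $s_i$. The set $\Uh$ consists of the controls
$U\in\Uad$ that equal an $\mathcal F_{t_j}$-measurable variable $U_j^i$ on each
$[t_j,t_{j+1})\times\Gamma_i$. The discrete state $Y=Y(U)$ is given by $Y_0=0$
and
\begin{equation}\label{eq:scheme}
 (Y_{j+1}-Y_j,v)_h+\tau a_h(Y_{j+1},v)=\dual{\tau U_j+\sigma(Y_j)\xi_j,v}_h
 \qquad\forall v\in\Vh.
\end{equation}
We identify a sequence $(Y_j)$ with the function equal to $Y_j$ on
$[t_j,t_{j+1})$. The discrete problem is
\begin{equation}\label{eq:discrete}
 \mathcal J_{h,\tau}^*:=\inf_{U\in\Uh}\mathcal J(U,Y(U)).
\end{equation}
It need not be convex, and we state the results for approximate minimizers.

\begin{theorem}\label{thm:state}
Assume {\rm(A1)--(A3)} and \eqref{eq:mesh}, and let $h+\varepsilon\to0$. If
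$a\le0\le b$, then
\[
 \sup_{U\in\Uh}\PP\big(\nm{Y(U)-z(U)}_{L^1(\OO_T)}>\gamma\big)\to0
 \qquad\text{for every }\gamma>0.
\]
If $a=b$, of either sign, the same holds with $z_b$ in place of $z(U)$.
\end{theorem}

\begin{theorem}\label{thm:control}
Assume {\rm(A1)--(A3)} and \eqref{eq:mesh}, and let $h+\varepsilon\to0$.
\begin{itemize}
\item[\rm(i)] Let $a\le0\le b$, and let $\bar u$ solve \eqref{eq:limit}. Then
$\mathcal J_{h,\tau}^*\to\mathcal J(\bar u,S\bar u)$. Moreover, if
$\bar U\in\Uh$ and $\mathcal J(\bar U,Y(\bar U))-\mathcal J_{h,\tau}^*\to0$, then
\[
 \E\nm{\bar U-\bar u}_{L^2(\Gamma_T)}^2
 +\E\nm{Y(\bar U)-S\bar u}_{L^2(\OO_T)}^2\to0.
\]
\item[\rm(ii)] If $0\notin[a,b]$, then $\mathcal J_{h,\tau}^*\to\infty$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:dyn}
Assume {\rm(A1)--(A3)}, and suppose that $\OO$ admits a family of triangulations
as above with $h\to0$. Then the conclusions of Theorems~\ref{thm:state}
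and~\ref{thm:control} hold as $\varepsilon\to0$ when $\Uh$, $Y(U)$ and
$\mathcal J_{h,\tau}^*$ are replaced by $\Uad$, $y_\varepsilon(u)$ and
$\mathcal J_\varepsilon^*:=\inf_{u\in\Uad}\mathcal J(u,y_\varepsilon(u))$.
\end{theorem}

\begin{remark}
The mean $\E Y(U)$ solves the noise-free scheme with control $\E U$. For a
deterministic control that violates the constraint in \eqref{eq:limit}, the limit
of the mean therefore differs from the limit in probability. The difference is
carried by rare large values. These make the quadratic cost diverge, which is how
the state constraint arises.
\end{remark}

\section{Proofs}\label{sec:proofs}
In this section, limits are taken along an arbitrary sequence of discretizations
with $h+\varepsilon\to0$, with an arbitrary control for each discretization. This
gives uniformity in the control. The constants implicit in $\lesssim$ depend only
on $\OO$, $T$, $q$, $\sigma$, $L$, $u_*$, $u^*$, $c_0$, the mesh regularity, and
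a cutoff function $\psi$ when one has been fixed. Statements about $a$ follow
from those about $b$ on replacing $y$, $u$ and $\sigma(r)$ by $-y$, $-u$ and
$-\sigma(-r)$.

\subsection{Preliminary estimates}
Let $\Vh^0=\Vh\cap H_0^1(\OO)$, let $I_h$ be nodal interpolation, and put
$k_{ii}=0$. Then
\begin{equation}\label{eq:graph}
 (\nabla v,\nabla e_i)=\sum_lk_{il}(v^i-v^l),\qquad
 \tau\sum_lk_{il}\lesssim\tau h^{d-2}\lesssim h^d\lesssim m_i.
\end{equation}
At boundary nodes, $s_i$ is comparable to $h^{d-1}$ and $\rho^i$ to
$(h+\varepsilon)^{-1}$. The interpolation error estimate and Green's formula give
\begin{equation}\label{eq:cons}
 \Big|(\nabla I_hf,\nabla e_i)-\int_\Gamma e_i\,\partial_nf\Big|
 \lesssim h^d\nm f_{C^2}\qquad\forall f\in C^2(\overline\OO).
\end{equation}

Define $A_h$ by $(-A_hv,w)_h=a_h(v,w)$; the spectrum of $-A_h$ lies in
$[1,\infty)$. Put
\[
 \nm v_\gamma^2=((-A_h)^\gamma v,v)_h,\quad\nm v_\Gamma^2=\dual{v,v}_h,\quad
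 K_\alpha=(I-\alpha A_h)^{-1},\quad P=K_\tau.
\]
On $\Vh$, the norms $\nm\cdot_1$ and $\nm\cdot_\Gamma$ are uniformly equivalent
to those of $H^1(\OO)$ and $L^2(\Gamma)$, and $\nm v_{L^2(\OO)}\le\nm v_0$. With
$\OO^r=\{x\in\OO:\dist(x,\Gamma)\le r\}$, we have the trace inequalities
\begin{equation}\label{eq:trace}
 \nm v_\Gamma^2\lesssim\nm v_0\nm v_1,\qquad
 \nm f_{L^2(\OO^r)}^2\lesssim r\nm f_{L^2(\OO)}\nm f_{H^1(\OO)}.
\end{equation}

By \eqref{eq:mesh}, $K_\alpha$ preserves positivity. It is self-adjoint for
$(\cdot,\cdot)_h$, and $K_\alpha1=1/(1+\alpha)$. The scheme reads
\begin{equation}\label{eq:step}
 Y_{j+1}=P\big(Y_j+\rho\,\sigma(Y_j)\xi_j+\tau\rho U_j\big).
\end{equation}
By the choice of $\kappa$,
\begin{equation}\label{eq:mono}
 r\mapsto r+\rho^i\sigma(r)\xi_j^i\quad
 \text{fixes $a$ and $b$ and has slopes in $[\tfrac12,\tfrac32]$.}
\end{equation}
In particular, $U\le U'$ implies $Y(U)\le Y(U')$. We write $S_hU$ for the
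solution of \eqref{eq:step} without the noise term.

\begin{lemma}\label{lem:Sh}
For $U\in\Uh$ and $Z=S_hU$ we have
\[
 |Z_j^i|+\nm{Z_j}_1\lesssim1,\qquad\nm{Z_j-Z_k}_0\lesssim|t_j-t_k|^{1/2}.
\]
Moreover, $S_hU-SU\to0$ in $L^2(\OO_T)$ and in $L^2(\Gamma_T)$, uniformly in $U$
and $\omega$.
\end{lemma}
\begin{proof}
We have $Z_j=\sum_{n=1}^j\tau P^n\rho U_{j-n}$. Fix $x_c\in\OO$. By convexity,
$\partial_n|x-x_c|^2\gtrsim1$ on $\Gamma$. Hence \eqref{eq:cons} shows that
$\Theta=I_h(C_1|x-x_c|^2+C_2)$ satisfies $a_h(\Theta,e_i)\ge s_i$ for all $i$,
for suitable constants $C_1$ and $C_2$. Thus
$\sum_{n\ge1}\tau P^n\rho=(-A_h)^{-1}\rho\le\Theta$, which bounds $|Z_j^i|$.

For $\mu>0$ and $0\le\gamma\le1$ we have
$\mu^\gamma(1+\tau\mu)^{-n}\le t_n^{-\gamma}$. Since
$(P^n\rho g,v)_h=\dual{g,P^nv}_h$, duality and \eqref{eq:trace} give
\begin{equation}\label{eq:smooth}
 \nm{P^n\rho g}_0\lesssim t_n^{-1/4}\nm g_\Gamma,\qquad
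 \nm{P^n\rho g}_1\lesssim t_n^{-3/4}\nm g_\Gamma.
\end{equation}
Therefore $\nm{Z_j}_1\lesssim1$. The equation then gives
$\nm{Z_{j+1}-Z_j}_{-1}\lesssim\tau$, and the H\"older bound follows from
$\nm v_0^2\le\nm v_{-1}\nm v_1$.

For the last claim it suffices to take deterministic controls with
$U\rightharpoonup v$ in $L^2(\Gamma_T)$. By the bounds just proved and
\eqref{eq:trace}, a subsequence of $Z$ converges strongly in $L^2(\OO_T)$ and
$L^2(\Gamma_T)$, and weakly in $L^2(0,T;H^1)$. Test the scheme with interpolants
of smooth functions. The lumping errors are $O(h+\varepsilon)$, so the limit is
$Sv$. Finally, $SU\to Sv$ because $S$ is compact.
\end{proof}

We call a sequence $(X_j)$ in $\Vh$ \emph{caloric} if $X_0=0$ and
\begin{equation}\label{eq:caloric}
 m_i(X_j^i-X_{j-1}^i)+\tau a_h(X_j,e_i)=0
 \quad\text{at all interior nodes, for }j\ge1.
\end{equation}
Both $Y(U)$ and $S_hU$ are caloric. A caloric sequence is determined by its
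boundary values, and it is adapted if they are. By \eqref{eq:graph} the maximum
principle holds: if the initial value, the boundary values and the left side of
\eqref{eq:caloric} are nonnegative, then $X\ge0$. Let $Z^b$ be the caloric
sequence with boundary value $b$ for $j\ge1$. This is the usual lumped mass
approximation of a Dirichlet problem, so
\begin{equation}\label{eq:dirichlet}
 Z^b\to z_b\quad\text{in }L^2(\OO_T)
\end{equation}
by \cite[Chapter 15]{Th}, $L^2$ stability and the density of smooth compatible
data.

We call a random caloric sequence $R$ \emph{negligible} if
\[
 \max_{i,j}\E|R_j^i|\lesssim1\quad\text{and}\quad
 \sum_{j=1}^J\tau\dual{|R_j|,1}_h\to0\text{ in probability.}
\]
Put $\vartheta=I_h\dist(\cdot,\Gamma)$, and note that
\begin{equation}\label{eq:strip}
 \sum_{i:\,\vartheta^i\le r}m_i\lesssim r+h+\varepsilon.
\end{equation}

\begin{lemma}\label{lem:caloric}
{\rm(i)} If $R$ is negligible, then $\sum_{j=0}^J\tau(|R_j|,1)_h\to0$ in
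probability, and $\max_j\E[1\wedge(|R_j|,1)_h]\to0$.

{\rm(ii)} If $X$ is caloric and $|X|\lesssim1$, then
$\sum_{j=0}^J\tau\nm{\vartheta X_j}_1^2\lesssim1$.
\end{lemma}
\begin{proof}
An affine function $f$ satisfies $(\nabla f,\nabla e_i)=0$ at interior nodes, and
$\dist(\cdot,\Gamma)$ is a minimum of affine functions. By \eqref{eq:graph},
$(\nabla\vartheta,\nabla e_i)\ge0$ at interior nodes. At boundary nodes,
$|(\nabla\vartheta,\nabla e_i)|\lesssim s_i$. Hence
\begin{equation}\label{eq:theta}
 -(\nabla v,\nabla\vartheta)\lesssim\dual{v,1}_h\qquad\text{for }0\le v\in\Vh.
\end{equation}

Multiply \eqref{eq:caloric} for $R$ by $\vartheta^i\operatorname{sgn}R_j^i$ and
sum over $i$. By \eqref{eq:graph},
\[
 (|R_j|-|R_{j-1}|,\vartheta)_h+\tau(\nabla|R_j|,\nabla\vartheta)\le0.
\]
Thus $\max_j(|R_j|,\vartheta)_h\lesssim\sum_j\tau\dual{|R_j|,1}_h\to0$ in
probability. The nodes with $\vartheta^i\le r$ contribute
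$O(r+h+\varepsilon)$ to $\E(|R_j|,1)_h$, by \eqref{eq:strip}. As $r$ is
arbitrary, (i) follows.

Multiplying \eqref{eq:caloric} for $X$ by $2\vartheta^iX_j^i$ gives
\[
 (X_j^2-X_{j-1}^2,\vartheta)_h+\tau(\nabla X_j^2,\nabla\vartheta)
 +\tau\sum_{i,l}k_{il}\vartheta^i(X_j^i-X_j^l)^2\le0.
\]
By \eqref{eq:theta}, the sum over $j$ of the last term is bounded. Since
$\vartheta^iX^i-\vartheta^lX^l=\vartheta^i(X^i-X^l)+X^l(\vartheta^i-\vartheta^l)$
and $\nm{\nabla v}_{L^2}^2=\frac12\sum_{i,l}k_{il}(v^i-v^l)^2$, we obtain (ii).
\end{proof}

The next lemma is a discrete form of $H^{1/2}$ regularity in time.

\begin{lemma}\label{lem:half}
Let $X$ be caloric with $|X|\lesssim1$. Set $X_j=0$ for $j<0$, and continue $X$
for $j>J$ by \eqref{eq:caloric} with zero boundary values. Let $n_0\ge1$ and
$n_l=2^ln_0$. Then
\[
 \sum_{l\ge0}\frac1{n_l}\sum_{j\in\mathbb Z}\nm{X_{j+n_l}-X_j}_{-1}^2
 \lesssim1+\frac{(h+\varepsilon)^2}{n_0\tau}.
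\]
\end{lemma}
\begin{proof}
The sequence decays geometrically after $J$. For $0<|\theta|\le\pi$, put
$\widehat X=\sum_jX_je^{-\mathrm ij\theta}$ and
$\lambda=(1-e^{-\mathrm i\theta})/\tau$. Then $\operatorname{Re}\lambda\ge0$ and
$|\lambda|\gtrsim|\theta|/\tau$. Extending the forms bilinearly, we have
$\lambda(\widehat X,v)_h+a_h(\widehat X,v)=0$ for $v\in\Vh^0$. We claim that
\begin{equation}\label{eq:symbol}
 \nm{\widehat X}_{-1}^2\lesssim
 \big((h+\varepsilon)^2+\tau/|\theta|\big)\nm{\widehat X}_\Gamma^2.
\end{equation}

Let $\mathcal B$ be the positive operator of the form $a_h$ on
$(\Vh^0,(\cdot,\cdot)_h)$. Take $\phi\in\Vh$ with $\nm\phi_1=1$, and put
$r=\max(h,1\wedge|\lambda|^{-1/2})$. Write the interior nodal part of $\phi$ as
$\phi_0+\phi_1$, where $\phi_1=(1\wedge(\vartheta/r))\phi$. By \eqref{eq:trace}
on $\OO^{2r}$,
\[
 \nm{\phi_0}_0\lesssim r^{1/2},\qquad\nm{\phi_1}_1\lesssim r^{-1/2}.
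\]
Let $v=(\lambda+\mathcal B)^{-1}(\phi_0+\phi_1)$. Since
$|\lambda+\mu|\ge\max(r^{-2},\mu)$ for $\mu\ge1$,
\[
 \nm{\mathcal Bv}_0\le\nm{\phi_0}_0+r\nm{\phi_1}_1\lesssim r^{1/2},\qquad
 \nm v_1\le r\nm{\phi_0}_0+r^2\nm{\phi_1}_1\lesssim r^{3/2}.
\]
Choose $f\in\Vh^0$ with $(f,w)=(\nabla v,\nabla w)$ for all $w\in\Vh^0$. Then
$\nm f_{L^2}\lesssim\nm{\mathcal Bv}_0$, and $v$ is the Ritz projection of the
solution $\tilde v\in H_0^1$ of $-\Delta\tilde v=f$. As $\OO$ is convex,
$\nm{\tilde v}_{H^2}\lesssim\nm{\mathcal Bv}_0$ \cite[Chapter 3]{Gr}. The Ritz
error estimate and the inverse inequality give
$\nm{\nabla(v-\tilde v)}_{L^2}\lesssim h\nm{\mathcal Bv}_0\lesssim\nm v_1$.
Applying \eqref{eq:trace} to $\nabla\tilde v$, we get
\[
 \nm{\nabla v}_{L^2(\OO^h)}^2\lesssim h\nm v_1\nm{\mathcal Bv}_0\lesssim hr^2.
\]
Let $g$ be the boundary nodal part of $\widehat X$. It is supported in $\OO^h$,
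and $\nm{\nabla g}_{L^2}\lesssim h^{-1/2}\nm{\widehat X}_\Gamma$. Test the
equation for $v$ with $\widehat X-g$, and the equation for $\widehat X$ with
$v$. This yields
\[
 |(\widehat X,\phi)_h|=|(g,\phi)_h-(\nabla g,\nabla v)|
 \lesssim(h+\varepsilon+r)\nm{\widehat X}_\Gamma,
\]
which proves \eqref{eq:symbol}. The lemma now follows from Parseval's identity
and the bounds
\[
 \sum_{l\ge0}\frac{|e^{\mathrm in_l\theta}-1|^2}{n_l}
 \lesssim|\theta|\wedge\frac1{n_0},\qquad
 \int_{-\pi}^\pi\nm{\widehat X}_\Gamma^2\dd\theta\lesssim\frac1\tau.\qedhere
\]
\end{proof}

\subsection{Excursions outside $[a,b]$}
We use Burkholder's weak type inequality \cite[Theorem 8]{Bu}: if
$M=\sum_jd_j$ is a finite sum of martingale differences, then
$\PP(\sum_jd_j^2>s)\le Cs^{-1/2}\E|M|$ for all $s>0$, with an absolute constant.

\begin{lemma}\label{lem:mart}
Let $M=\sum_{j<k}d_j$, where $d_j$ is $\mathcal F_{t_{j+1}}$-measurable and
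$\E(d_j\mid\mathcal F_{t_j})=0$. Suppose that $\gamma_j\ge0$ is
$\mathcal F_{t_j}$-measurable and
$\PP(|d_j|\ge\gamma_j\mid\mathcal F_{t_j})\ge p>0$. Then
\[
 \E\Big[1\wedge\lambda^{-2}\sum_{j<k}\gamma_j^2\Big]
 \le\frac{C\,\E|M|}{p\lambda}\qquad\forall\lambda>0.
\]
\end{lemma}
\begin{proof}
By scaling, let $\lambda=1$. The variables
$c_j=(1\wedge\sum_{l\le j}\gamma_l^2)-(1\wedge\sum_{l<j}\gamma_l^2)$ are
$\mathcal F_{t_j}$-measurable, with $0\le c_j\le\gamma_j^2$ and
$\sum_jc_j\le1$. Hence
\[
 p\,\E\sum_jc_j\le\E\sum_jc_j1_{\{|d_j|\ge\gamma_j\}}
 \le\E\Big[1\wedge\sum_jd_j^2\Big].
\]
Integrating the weak type inequality over $0<s<1$ completes the proof.
\end{proof}

For $Y=Y(U)$, let $\widetilde Y$ be the caloric sequence with boundary values
$\mathcal P_{[a,b]}Y_j^i$, $j\ge1$. It is adapted, and $|\widetilde Y|\lesssim1$.

\begin{lemma}\label{lem:exc}
The sequence $Y-\widetilde Y$ is negligible.
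\end{lemma}
\begin{proof}
Define $V_0=|b|$ and
\[
 V_{j+1}=P\big(V_j+\rho\,\sigma(b+V_j)\xi_j+\tau\rho u^*+\tau|b|\big).
\]
By \eqref{eq:mono}, the identity $Pb=b-\tau Pb$ and induction, $V\ge0$ and
$Y\le b+V$. Also $\E V=|b|+S_hu^*\lesssim1$ at every node. By symmetry, it
suffices to prove that
\begin{equation}\label{eq:Vgoal}
 \sum_{j<J}\tau\dual{V_j,1}_h\to0\quad\text{in probability};
\end{equation}
the term with $j=J$ has expectation $O(\tau)$. We proceed in four steps.

{\it Step 1.} We bound martingales in $L^1$. For $f\in C^2(\overline\OO)$, let
$\Pi f\in\Vh$ agree with $f$ at the boundary nodes and satisfy
$(\nabla(\Pi f-f),\nabla v)=0$ for all $v\in\Vh^0$. C\'ea's lemma and the
Poincar\'e inequality give $\nm{\Pi f-f}_{H^1}\lesssim h\nm f_{C^2}$. It follows
that
\begin{equation}\label{eq:Pi}
 \sum_i|(\nabla e_i,\nabla(\Pi f-f))|+\sum_i|(e_i,\Pi f)_h-(e_i,f)|
 \lesssim(h^{1/2}+\varepsilon)\nm f_{C^2}.
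\end{equation}
Here we used that only boundary nodes contribute to the first sum, and that their
basis functions live in $\OO^h$.

Let $1\le k\le J$, let $\chi$ be smooth on $[0,t_k]\times\overline\OO$, and put
$\chi_j=\Pi\chi(t_j)$. Consider
\[
 M=\sum_{j<k}d_j,\qquad d_j=\dual{\sigma(b+V_j)\xi_j,\chi_j}_h.
\]
Summation by parts gives
\begin{align*}
 M={}&(V_k,\chi_k)_h-(V_0,\chi_0)_h
 +\sum_{j<k}\big[\tau a_h(V_{j+1},\chi_j)-(V_{j+1},\chi_{j+1}-\chi_j)_h\big]\\
 &-\sum_{j<k}\tau\big[(|b|,\chi_j)_h+\dual{u^*,\chi_j}_h\big].
\end{align*}
Expand $V$ in the nodal basis and use $\E|V_j^i|\lesssim1$. By \eqref{eq:Pi} and
Green's formula,
\begin{equation}\label{eq:M}
\begin{aligned}
 \E|M|\lesssim{}&\max_t\nm{\chi(t)}_{L^1(\OO)}
 +(h^{1/2}+\varepsilon)\nm\chi_{C^3}\\
 &+\int_0^{t_k}\big(\nm{\partial_t\chi+\Delta\chi}_{L^1(\OO)}
 +\nm\chi_{L^1(\Gamma)}+\nm{\partial_n\chi}_{L^1(\Gamma)}\big)\dd t.
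\end{aligned}
\end{equation}

{\it Step 2.} We bound the increments from below. Since
$\kappa\gtrsim h\gtrsim\sqrt\tau$, (A1) gives $\E|\xi_j^i|^2\gtrsim\tau$.
Truncation is $1$-Lipschitz, so
\[
 \E|\xi_j^i-\xi_j^l|^2\le\tau\big(q(x_i,x_i)-2q(x_i,x_l)+q(x_l,x_l)\big).
\]
By the uniform continuity of $q$, there is $r_0>0$ with the following property.
Every convex combination $\zeta$ of the $\xi_j^i$ over the boundary nodes in a
ball of radius $r_0$ satisfies $\E\zeta^2\gtrsim\tau$. Also
$\E\zeta^4\lesssim\tau^2$. The Paley--Zygmund inequality gives
$\PP(|\zeta|\ge c\sqrt\tau)\ge p$, with fixed $c,p>0$.

Fix a smooth $\psi\ge0$ supported in a ball of radius at most $r_0$ that meets
only one face. Choose coordinates so that this face lies in $\{x_d=0\}$ and
$\OO\subset\{x_d>0\}$. Put
\[
 N_j=\dual{|\sigma(b+V_j)|,\psi}_h,
\]
and take $\chi(t,x)=\psi(x)g(t,x_d)$ with $g>0$. The function $\sigma$ does not
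change sign on $[b,\infty)$. Hence, conditionally on $\mathcal F_{t_j}$, the
increment $d_j$ is $\pm g(t_j,0)N_j$ times a convex combination as above.
Lemma~\ref{lem:mart} gives
\begin{equation}\label{eq:QV}
 \E\Big[1\wedge\lambda^{-2}\sum_{j<k}\tau g(t_j,0)^2N_j^2\Big]
 \lesssim\frac{\E|M|}\lambda\qquad\forall\lambda>0.
\end{equation}
With $g=1$ and $k=J$, \eqref{eq:M} and \eqref{eq:QV} show that
\begin{equation}\label{eq:tight}
 \sum_{j<J}\tau N_j^2\quad\text{is bounded in probability.}
\end{equation}

{\it Step 3.} We prove that
\begin{equation}\label{eq:measure}
 \sum_{j<J}\tau\,\E[1\wedge N_j^2]\to0.
\end{equation}
Fix a small $\delta>0$ and take
\[
 g(t,s)=(t_k-t+\delta)^{-1/2}\exp\Big(-\frac{s^2}{4(t_k-t+\delta)}\Big).
\]
Then $\partial_t\chi+\Delta\chi=g\Delta\psi+2\partial_sg\,\partial_{x_d}\psi$,
and $\partial_n\chi=g(t,0)\partial_n\psi$ on $\Gamma$. Moreover,
$\int_0^\infty g\dd s=\sqrt\pi$ and $\int_0^\infty|\partial_sg|\dd s=g(t,0)$. The
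integral of $g(t,0)$ over $(0,t_k)$ is at most $2\sqrt T$. Thus, once
$h+\varepsilon$ is small depending on $\delta$, \eqref{eq:M} gives
$\E|M|\lesssim1$ for all $k$, with a constant independent of $\delta$.

Take $\lambda^2=\ln(1+T/\delta)$. The weights $\lambda^{-2}\tau g(t_j,0)^2$,
$j<k$, have sum at most one, so \eqref{eq:QV} implies
\[
 \sum_{j<k}\frac{\tau\,\E[1\wedge N_j^2]}{t_k-t_j+\delta}\lesssim\lambda.
\]
Multiply by $\tau$ and sum over $k\le J$. If $\tau\le\delta$ and
$t_j\le T-\sqrt\delta$, then
$\sum_{k>j}\tau/(t_k-t_j+\delta)\ge\ln(1/(2\sqrt\delta))$. Hence
\[
 \limsup\sum_{j<J}\tau\,\E[1\wedge N_j^2]\lesssim\sqrt\delta+|\ln\delta|^{-1/2}.
\]
Letting $\delta\to0$ proves \eqref{eq:measure}.

{\it Step 4.} Split according to whether $N_j\le1$. The Cauchy--Schwarz
inequality gives
\[
 \sum_{j<J}\tau N_j\le\Big(\sum_{j<J}\tau(1\wedge N_j^2)\Big)^{1/2}
 \Big(\sqrt T+\Big(\sum_{j<J}\tau N_j^2\Big)^{1/2}\Big).
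\]
By \eqref{eq:tight} and \eqref{eq:measure}, this tends to zero in probability. By
(A2), for each $\gamma>0$ there is $C_\gamma$ such that
$r\le\gamma+C_\gamma|\sigma(b+r)|$ for all $r\ge0$. Therefore
$\sum_{j<J}\tau\dual{V_j,\psi}_h\to0$ in probability.

Finitely many functions $\psi$ have sum at least one on $\Gamma$, outside a
$\gamma$-neighborhood of the relative boundaries of the faces. The nodes in that
neighborhood contribute $O(\gamma+h)$ to the expectation of the sum in
\eqref{eq:Vgoal}. As $\gamma$ is arbitrary, \eqref{eq:Vgoal} follows.
\end{proof}

\begin{remark}\label{rem:growth}
The lower growth bound in (A2) is used only in Step 4. For $d=1$, the condition
$\sigma(r)^2/|r|\to\infty$ suffices. Indeed, then
$r\le\gamma+\gamma\sigma(b+r)^2+C_\gamma(1\wedge\sigma(b+r)^2)$, and
\eqref{eq:tight} and \eqref{eq:measure} give \eqref{eq:Vgoal} directly.

Some growth condition is necessary in every dimension. Suppose that $0$ is the
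only zero of $\sigma$, that $\sigma(r)^2=o(r)$ as $r\to\infty$, and that
$U=u^*>0$. Then $Y=V$. By \eqref{eq:measure}, the boundary values of $\sigma(Y)$
tend to zero in measure. Their squares are uniformly integrable because
$\E Y\lesssim1$. Hence $\E\sum_j\tau\nm{\sigma(Y_j)}_\Gamma^2\to0$. The
orthogonality of martingale differences and \eqref{eq:smooth} now give
$Y\to Su^*\ne0$, so the Neumann condition survives.
\end{remark}

\subsection{Disappearance of the noise}
For a random caloric sequence $X$, $0<\alpha\le1$ and $n\ge1$, put
\[
 \mathcal D(\alpha,n)=\frac1n\sum_{j=0}^{J-n}
 \big[\E(K_\alpha X_j,X_{j+n}-P^nX_j)_h\big]_+.
\]

\begin{lemma}\label{lem:rigid}
Let $X$ be a random caloric sequence with $|X|\lesssim1$. Suppose that
\[
 \limsup\mathcal D(\alpha,n)\lesssim\alpha^{1/4}
\]
whenever $\alpha$ is fixed and $n\tau$ converges to a number in $(0,\alpha)$.
Then $\E\nm X_{L^2(\OO_T)}^2\to0$.
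\end{lemma}
\begin{proof}
Extend $X$ as in Lemma~\ref{lem:half}, and put $\Phi(v)=(K_\alpha v,v)_h$. By the
spectral theorem,
\[
 \tfrac12\nm v_{-1}^2\le\Phi(v)\le\alpha^{-1}\nm v_{-1}^2,\qquad
 (K_\alpha v,P^nv)_h\le\Phi(v).
\]
Consequently,
\[
 \Phi(X_{j+n})-\Phi(X_j)\le\alpha^{-1}\nm{X_{j+n}-X_j}_{-1}^2
 +2(K_\alpha X_j,X_{j+n}-P^nX_j)_h.
\]
For $k\le J$, take expectations and sum over all $j\le k-n$. The left side
telescopes, and
\[
 \frac1n\sum_{j=k-n+1}^k\E\Phi(X_j)\le
 \frac1{\alpha n}\sum_{j\in\mathbb Z}\E\nm{X_{j+n}-X_j}_{-1}^2
 +2\mathcal D(\alpha,n).
\]
Adding these inequalities for $k=J,J-n,\dots$ gives, for $n\tau\le1$,
\[
 \sum_{j=0}^J\tau\E\nm{X_j}_{-1}^2\lesssim
 \frac1{\alpha n}\sum_{j\in\mathbb Z}\E\nm{X_{j+n}-X_j}_{-1}^2
 +\mathcal D(\alpha,n).
\]
Fix an integer $N$, put $n_0=\lceil2^{-N}\alpha/\tau\rceil$, and average over
$n=2^ln_0$, $0\le l<N$. Lemma~\ref{lem:half} yields
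\[
 \limsup\sum_{j=0}^J\tau\E\nm{X_j}_{-1}^2\lesssim\frac1{\alpha N}+\alpha^{1/4}.
\]
Letting $N\to\infty$ and then $\alpha\to0$ shows that the left side is zero.
Since $(X_j,\vartheta X_j)_h\le\nm{X_j}_{-1}\nm{\vartheta X_j}_1$,
Lemma~\ref{lem:caloric}(ii) gives $\E\sum_j\tau(X_j^2,\vartheta)_h\to0$. The
conclusion follows from \eqref{eq:strip} and $|X|\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:L2}
If $Y=Y(U)$ is bounded in $L^2(\Omega\times\OO_T)$, then $Y-\widetilde Y$ and
$Y-SU$ tend to zero in $L^1(\Omega\times\OO_T)$.
\end{lemma}
\begin{proof}
Put $R=Y-\widetilde Y$. By Lemmas~\ref{lem:exc} and~\ref{lem:caloric},
$\nm R_{L^1(\OO_T)}\to0$ in probability. This variable is bounded in
$L^2(\Omega)$, so its expectation tends to zero. Since $\E|R_j^i|\lesssim1$,
\[
 \beta_h:=\sum_{j=0}^J\tau\E(|R_j|,1)_h
 \lesssim\E\nm R_{L^1(\OO_T)}+\tau+\varepsilon\to0.
\]
Let $X=\widetilde Y-S_hU$ and $G=Y-S_hU=X+R$. The sequence $X$ is caloric,
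adapted and bounded. By \eqref{eq:step},
$\E(G_{j+n}\mid\mathcal F_{t_j})=P^nG_j$. Hence
\[
 \E(K_\alpha X_j,X_{j+n}-P^nX_j)_h
 =\E(P^nK_\alpha X_j,R_j)_h-\E(K_\alpha X_j,R_{j+n})_h.
\]
Both $P$ and $K_\alpha$ are contractions in the maximum norm, so
$\mathcal D(\alpha,n)\lesssim\beta_h/(n\tau)\to0$. Lemma~\ref{lem:rigid} gives
$X\to0$, and Lemma~\ref{lem:Sh} completes the proof.
\end{proof}

\subsection{A feedback that keeps the state in $[a,b]$}
In this subsection $a\le0\le b$. Given $U\in\Uh$, define $\widehat U$ and
$\widehat Y=Y(\widehat U)$ recursively by
\[
 \widehat U_j^i=\mathcal P_{I_j^i}U_j^i,\qquad
 I_j^i=\Big[\frac{a-\widehat Y_j^i}{2\tau\rho^i},\
 \frac{b-\widehat Y_j^i}{2\tau\rho^i}\Big].
\]
Suppose that $a\le\widehat Y_j\le b$. By \eqref{eq:mono}, the noise moves a nodal
value at most halfway to either endpoint, and by definition so does the control.
Thus the argument of $P$ in \eqref{eq:step} lies in $[a,b]$. Since
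$0\in[a,b]$, so does $\widehat Y_{j+1}$. By induction,
\begin{equation}\label{eq:hat}
 a\le\widehat Y_j\le b,\qquad(I-\tau A_h)(b-\widehat Y_j)\ge0
 \quad\text{at all nodes.}
\end{equation}
Also $\widehat U$ lies between $0$ and $U$, so $\widehat U\in\Uh$. Put
\[
 \eta^+=(U-\widehat U)_+,\qquad\eta^-=(\widehat U-U)_+,\qquad B=b-\widehat Y.
\]

\begin{lemma}\label{lem:contact}
With $\hat z=S\widehat U$, we have
\begin{equation}\label{eq:compl}
 \E\int_{\Gamma_T}\eta^+|b-\hat z|+\eta^-|\hat z-a|+\dist(\hat z,[a,b])\to0.
\end{equation}
Moreover, $\widehat Y-S_h\widehat U$ and $\widehat Y-z(U)$ tend to zero in
$L^2(\Omega\times\OO_T)$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:L2} and~\ref{lem:Sh} and boundedness,
$\widehat Y-S_h\widehat U$ and $\widehat Y-\hat z$ tend to zero in
$L^2(\Omega\times\OO_T)$. In view of \eqref{eq:defect}, only \eqref{eq:compl}
remains to be proved.

Pass to a subsequence along which $\widehat Y-\hat z\to0$ in $L^2(\OO_T)$ almost
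surely, and fix such an $\omega$. The integral in \eqref{eq:compl} is bounded. It
therefore suffices to show that it tends to zero along every further subsequence
for which $\widehat U(\omega)$ has a weak limit $v$. Put $z=Sv$. Then
$\widehat Y\to z$ in $L^2(\OO_T)$ and $\hat z\to z$ in $L^2(\Gamma_T)$. The
function $z$ is continuous and takes values in $[a,b]$, which disposes of the
third term. By symmetry, it remains to prove that $\eta^+\to0$ in measure near
each point $(t_*,x_*)\in\Gamma_T$ such that $z(t_*,x_*)<b$ and $x_*$ lies in the
relative interior of a face.

First we bound the inward flux of $B$ where the feedback acts. If
$(\eta_j^+)^i>0$, then $B_j^i<2\tau\rho^iu^*$. By \eqref{eq:hat} and
\eqref{eq:graph},
\begin{equation}\label{eq:flux}
 \sum_lk_{il}B_j^l\le\Big(\frac{m_i}\tau+m_i+\sum_lk_{il}\Big)B_j^i\le C_*s_i,
\end{equation}
where $C_*\lesssim1$. We now show that this flux is larger at most nodes near
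$(t_*,x_*)$.

Use coordinates in which the face lies in $\{x_d=0\}$ and
$\OO\subset\{x_d>0\}$. Choose $\gamma>0$ and a smooth cutoff $0\le\zeta\le1$,
equal to one near $(t_*,x_*)$, such that $b-z\ge2\gamma$ on its support. We
require that the support avoid the other faces and the times $0$ and $T$. Put
\[
 \chi=\gamma\zeta\,\big(1-e^{-(C_*+2)x_d/\gamma}\big),\qquad
 F_j=(I_h\chi(t_j)-B_j)_+.
\]
Then $F_0=0$, and $F_j=0$ on $\Gamma$. At interior nodes, the left side of
\eqref{eq:caloric} is nonnegative for $B$, because $b\ge0$. For $I_h\chi$ it is
at most $C_\chi\tau m_i$, by \eqref{eq:cons}. Using \eqref{eq:graph}, we get
\[
 m_i(F_j^i-F_{j-1}^i)+\tau a_h(F_j,e_i)\le C_\chi\tau m_i1_{\{F_j^i>0\}}
\]
at interior nodes. Sum over these nodes and over $j$. Since
$\sum_i(\nabla F_j,\nabla e_i)=0$, this gives
\begin{equation}\label{eq:kato}
 \sum_j\tau\sum_{x_i\in\Gamma}\sum_lk_{il}F_j^l
 \le C_\chi\sum_{j,i}\tau m_i1_{\{F_j^i>0\}}\to0.
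\end{equation}
The limit holds because $F_j^i>0$ implies $\widehat Y_j^i-z(t_j,x_i)>\gamma$,
while $z$ is continuous and $\widehat Y\to z$ in $L^2(\OO_T)$.

Let $(t_j,x_i)\in\Gamma_T$ lie in a small fixed neighborhood of $(t_*,x_*)$. By
\eqref{eq:cons}, for small $h$,
\[
 \sum_lk_{il}\chi(t_j,x_l)=-(\nabla I_h\chi(t_j),\nabla e_i)
 \ge(C_*+2)s_i-C_\chi h^d\ge(C_*+1)s_i.
\]
If also $(\eta_j^+)^i>0$, then \eqref{eq:flux} gives
$\sum_lk_{il}F_j^l\ge s_i$. By \eqref{eq:kato}, the sum of $\tau s_i$ over all
such pairs $(j,i)$ tends to zero. This is the required convergence in measure.
\end{proof}

\subsection{Proofs of the theorems}
\noindent{\bf Proof of Theorem~\ref{thm:state}.} If $a=b$, then
$\widetilde Y=Z^b$. The claim follows from Lemmas~\ref{lem:exc}
and~\ref{lem:caloric} and \eqref{eq:dirichlet}.

Now let $a\le0\le b$, and put $Y^+=Y(\widehat U+\eta^+)$ and
$Y^-=Y(\widehat U-\eta^-)$. These controls are $\max(U,\widehat U)$ and
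$\min(U,\widehat U)$, so both $Y(U)$ and $\widehat Y$ lie between $Y^-$ and
$Y^+$. By Lemma~\ref{lem:contact} and symmetry, it suffices to prove that
$D:=Y^+-\widehat Y\ge0$ tends to zero in $L^1(\OO_T)$ in probability. We do so in
three steps.

{\it Step 1.} Let $X$ be the caloric sequence with boundary values $D\wedge B$,
and put $R=D-X$. The maximum principle gives
\[
 0\le X\le B\le b-a,\qquad0\le R\le D.
\]
The boundary values of $R$ are $(Y^+-b)_+$. By Lemma~\ref{lem:exc}, applied to
$Y^+$, the sequence $R$ is negligible. Hence $R\to0$ in $L^1(\OO_T)$ in
probability, and
\[
 \beta_h:=\max_j\E[1\wedge(R_j,1)_h]\to0.
\]
It remains to verify the hypothesis of Lemma~\ref{lem:rigid} for $X$.

{\it Step 2.} The event $\Omega_j=\{(R_j,1)_h\le1\}$ belongs to
$\mathcal F_{t_j}$, and its complement has probability at most $\beta_h$. We have
$0\le K_\alpha X_j\le b-a$ and
\[
 X_{j+n}-P^nX_j\le D_{j+n}-P^nD_j+P^nR_j.
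\]
Use this inequality on $\Omega_j$, and the boundedness of $X$ on the complement.
We obtain
\begin{align*}
 \E(K_\alpha X_j,X_{j+n}-P^nX_j)_h
 &\le\E\,1_{\Omega_j}(K_\alpha X_j,D_{j+n}-P^nD_j)_h+C\beta_h\\
 &=\E\,1_{\Omega_j}\sum_{k=j}^{j+n-1}\tau
   \dual{\eta_k^+,P^{j+n-k}K_\alpha X_j}_h+C\beta_h\\
 &\le\E\sum_{k=j}^{j+n-1}\tau\dual{\eta_k^+,P^{j+n-k}K_\alpha B_j}_h+C\beta_h.
\end{align*}
The equality follows from \eqref{eq:step}, since the noise terms have conditional
mean zero.

{\it Step 3.} Put $Z=S_h\widehat U$ and $G=\widehat Y-Z$, so that
$B=b-Z-G$. Let $n\tau\le\alpha$, $j\le k<j+n$ and $m=j+n-k$. Write
\[
 P^mK_\alpha B_j=(b-Z_k)+w-P^mK_\alpha G_j,\qquad
 w=P^mK_\alpha(b-Z_j)-(b-Z_k).
\]
The spectral theorem gives
$\nm{(I-P^mK_\alpha)v}_0\le(2\alpha)^{1/2}\nm v_1$. By Lemma~\ref{lem:Sh},
$\nm w_0\lesssim\alpha^{1/2}$ and $\nm w_1\lesssim1$. Thus \eqref{eq:trace} gives
\[
 \nm w_\Gamma\lesssim\alpha^{1/4},\qquad
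 \nm{P^mK_\alpha G_j}_\Gamma\lesssim\alpha^{-1/2}\nm{G_j}_0.
\]
Insert these bounds into Step 2 and sum over $j$. Each $k$ occurs at most $n$
times, so
\[
 \mathcal D(\alpha,n)\lesssim\alpha^{1/4}+\frac{\beta_h}{n\tau}
 +\alpha^{-1/2}\sum_{j<J}\tau\E\nm{G_j}_0
 +\E\sum_{k<J}\tau\dual{\eta_k^+,|b-Z_k|}_h.
\]
The second term tends to zero by Step 1. So does the third, by
Lemma~\ref{lem:contact} and the bound
$\nm{G_j}_0^2\lesssim\nm{G_j}_{L^2(\OO)}^2+\varepsilon$. For the fourth, the
function equal to $Z_k^i$ on $\Gamma_i$ differs from $Z_k$ by
$O(h^{1/2}\nm{Z_k}_1)$ in $L^2(\Gamma)$. Hence this term tends to zero by
Lemma~\ref{lem:Sh} and \eqref{eq:compl}. Lemma~\ref{lem:rigid} now gives
$X\to0$, and the proof is complete.\hfill$\square$

\medskip
For $u\in\Uad$, let $\Pi_{h,\tau}u\in\Uh$ be obtained by averaging $u$ over each
cell $[t_j,t_{j+1})\times\Gamma_i$ and conditioning on $\mathcal F_{t_j}$. This
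is an orthogonal projection in $L^2(\Omega\times\Gamma_T)$. Bounded continuous
adapted processes are dense among the progressively measurable ones, so
$\Pi_{h,\tau}u\to u$ in this space as $h\to0$.

\medskip\noindent{\bf Proof of Theorem~\ref{thm:control}.} (i) Take
$U=\Pi_{h,\tau}\bar u$, and let $\widehat U$ be the associated feedback. As
$\bar u$ is feasible for \eqref{eq:limit}, we have $z(\bar u)=S\bar u$.
Lemma~\ref{lem:contact} and \eqref{eq:lip} give $Y(\widehat U)\to S\bar u$ in
$L^2(\Omega\times\OO_T)$. Since $|\widehat U|\le|U|$,
\begin{equation}\label{eq:limsup}
 \limsup\mathcal J_{h,\tau}^*\le\mathcal J(\bar u,S\bar u).
\end{equation}

Let $\bar U$ be approximate minimizers and $Y=Y(\bar U)$. By \eqref{eq:limsup},
$Y$ is bounded in $L^2(\Omega\times\OO_T)$. Along a subsequence,
$\bar U\rightharpoonup u\in\Uad$. By Lemma~\ref{lem:L2}, both $Y$ and
$\widetilde Y$ converge weakly to $Su$. The maximum principle gives
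$a\le\widetilde Y\le b$, so $u$ is feasible for \eqref{eq:limit}. Weak lower
semicontinuity and \eqref{eq:limsup} give
\[
 \mathcal J(u,Su)\le\liminf\mathcal J(\bar U,Y)
 \le\limsup\mathcal J(\bar U,Y)\le\mathcal J(\bar u,S\bar u).
\]
Therefore $u=\bar u$, and the costs converge. The pair
$(Y-y_d,\sqrt\nu\,\bar U)$ converges weakly and its norm converges to the norm of
the limit, so it converges strongly. The limit does not depend on the
subsequence, which proves (i).

(ii) By symmetry, assume that $b<0$. Suppose that $\mathcal J(U,Y(U))$ stays
bounded along some sequence of discretizations and controls. By
Lemmas~\ref{lem:L2} and~\ref{lem:Sh}, $\widetilde Y-S_hU\to0$ in
$L^1(\Omega\times\OO_T)$. By comparison, $S_hu_*\le S_hU$ and
$\widetilde Y\le Z^b$. In the limit, $Su_*\le z_b$ in $\OO_T$. Taking traces
gives $Su_*\le b<0$ on $\Gamma_T$. This is impossible, because $Su_*$ is
continuous on $\overline{\OO_T}$ and vanishes at $t=0$.\hfill$\square$

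\medskip\noindent{\bf Proof of Theorem~\ref{thm:dyn}.} Fix $\varepsilon\in(0,1]$
and let $h\to0$. Lemma~\ref{lem:app} with $u=U$ gives
$\liminf\mathcal J_{h,\tau}^*\ge\mathcal J_\varepsilon^*$. With
$U=\Pi_{h,\tau}u$, it gives $Y(U)\to y_\varepsilon(u)$ in
$L^2(\Omega\times\OO_T)$ for each $u\in\Uad$. Hence
$\mathcal J_{h,\tau}^*\to\mathcal J_\varepsilon^*$.

Now let $\varepsilon\to0$, with arbitrary controls $u=u_\varepsilon\in\Uad$. For
each $\varepsilon$, choose $h\le\varepsilon$ so small that $U=\Pi_{h,\tau}u$
satisfies
\begin{multline*}
 \E\nm{U-u}_{L^2(\Gamma_T)}^2+\E\nm{Y(U)-y_\varepsilon(u)}_{L^2(\OO_T)}^2\\
 +|\mathcal J(U,Y(U))-\mathcal J(u,y_\varepsilon(u))|
 +|\mathcal J_{h,\tau}^*-\mathcal J_\varepsilon^*|\le\varepsilon.
\end{multline*}
Theorems~\ref{thm:state} and~\ref{thm:control} apply to these discretizations.
Together with \eqref{eq:lip}, they give all the claims.\hfill$\square$

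\section{Conclusion}\label{sec:concl}
Under (A1)--(A3) and for general filtration, we have determined the limit of a
monotone discretization of the Neumann boundary control problem whose noise
depends on the trace of the state. When $a\le0\le b$, the noise acts on the state
equation as a Signorini condition, and on the optimal control problem as a
pointwise state constraint. Otherwise the optimal costs diverge. On the domains
considered, a dynamical boundary condition with vanishing heat capacity has the
same limits.

We have not proved convergence rates. The limit of the states is not identified
when $a<b$ and $0\notin[a,b]$, and coefficients without zeros are not treated.
For $d\ge2$, there is also a gap between the linear growth in (A2) and the
square-root growth in Remark~\ref{rem:growth}.

\appendix
\section{Convergence of the scheme for fixed heat capacity}
\begin{lemma}\label{lem:app}
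Fix $\varepsilon\in(0,1]$ and let $h\to0$ under \eqref{eq:mesh}. Then, uniformly
in $u\in\Uad$ and $U\in\Uh$,
\[
 \E\nm{Y(U)-y_\varepsilon(u)}_{L^2(\OO_T)}^2
 \le C_\varepsilon\E\nm{U-u}_{L^2(\Gamma_T)}^2+o(1).
\]
\end{lemma}
\begin{proof}
For $v\in\Vh$, let $\iota v\in H_\varepsilon$ equal $v$ in $\OO$ and $v^i$ on
$\Gamma_i$. Then $\nm{\iota v}_{H_\varepsilon}\le\nm v_0$. For
$g\in L^2(\Gamma)$ with cell averages $\bar g$, put
$E_n^hg=\iota P^n\rho\bar g$. Both $E_n^h$ and $E(t)$ have norm at most
$\varepsilon^{-1/2}$ as operators from $L^2(\Gamma)$ to $H_\varepsilon$.

Let $g_h\rightharpoonup g$ in $L^2(\Gamma)$. By \eqref{eq:smooth}, the sequence
$v_n=P^n\rho\bar g_h$ is bounded in $H^1$ away from $t=0$. It satisfies
$\nm{v_{n+k}-v_n}_0\le t_k^{1/2}\nm{v_n}_1$, and the energy estimate bounds it in
$L^2(0,T;H^1)$. A subsequence of $\iota v_n$ therefore converges in
$H_\varepsilon$, locally uniformly for $t>0$. Testing with interpolants of smooth
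functions identifies the limit as $E(t)g$. Since $E(t)$ is compact for $t>0$, it
follows that
\begin{equation}\label{eq:kernel}
 \nm{E_n^h-E(t)}\to0\qquad\text{whenever }t_n\to t>0.
\end{equation}

Regard $\xi_k$ as constant on each $\Gamma_i$. Then
\[
 \iota Y_j=\sum_{k<j}E_{j-k}^h\big(\tau U_k+\sigma(\iota Y_k|_\Gamma)\xi_k\big).
\]
The orthogonality of martingale differences and Gronwall's inequality give
$\max_j\E\nm{\iota Y_j}_{H_\varepsilon}^2\le C_\varepsilon$. Since $q$ is
continuous and $\kappa\ge\varepsilon/(2L)$,
\[
 \sup_{x\in\Gamma}\E|\xi_k(x)-W(t_{k+1},x)+W(t_k,x)|^2=o(\tau).
\]
These errors are centered and independent of $\mathcal F_{t_k}$. Replacing
$\xi_k$ by $W(t_{k+1})-W(t_k)$ thus changes the sum by $o(1)$ in mean square,
uniformly in $j$ and $U$.

Subtract \eqref{eq:mild}, and put
$e(t)=\E\nm{\iota Y(t)-y_\varepsilon(u)(t)}_{H_\varepsilon}^2$. For
$t\in[t_j,t_{j+1})$, the It\^o isometry gives
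\begin{align*}
 e(t)\le{}&C_\varepsilon\int_0^te(s)\dd s
 +C_\varepsilon\E\nm{U-u}_{L^2(\Gamma_T)}^2\\
 &+C_\varepsilon\sum_{k<j}\int_{t_k}^{t_{k+1}}\nm{E_{j-k}^h-E(t-s)}^2\dd s+o(1).
\end{align*}
The last sum is independent of the controls and bounded. By \eqref{eq:kernel}, it
tends to zero for each $t$. Integrating in $t$ and applying Gronwall's inequality
completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BGR} B.~S. Baker, E. Grosse and C.~S. Rafferty, Nonobtuse triangulation
of polygons, Discrete Comput. Geom. 3 (1988).
\bibitem{BST} P. Benner, T. Stillfjord and C. Trautwein, A linear implicit Euler
method for the finite element discretization of a controlled stochastic heat
equation, arXiv:2006.05370.
\bibitem{BL} Q. Berger and H. Lacoin, Pinning on a defect line: characterization
of marginal disorder relevance and sharp asymptotics for the critical point
shift, J. Inst. Math. Jussieu 17 (2018).
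\bibitem{Bu} D.~L. Burkholder, Martingale transforms, Ann. Math. Statist. 37
(1966).
\bibitem{CH} P. Carmona and Y. Hu, On the partition function of a directed
polymer in a Gaussian random environment, Probab. Theory Related Fields 124
(2002).
\bibitem{CS} I. Chueshov and B. Schmalfuss, Parabolic stochastic partial
differential equations with dynamical boundary conditions, Differential Integral
Equations 17 (2004).
\bibitem{CSY} F. Comets, T. Shiga and N. Yoshida, Directed polymers in a random
environment: path localization and strong disorder, Bernoulli 9 (2003).
\bibitem{DZ93} G. Da Prato and J. Zabczyk, Evolution equations with white-noise
boundary conditions, Stochastics Stochastics Rep. 42 (1993).
\bibitem{DZ} G. Da Prato and J. Zabczyk, Stochastic Equations in Infinite
Dimensions, 2nd ed., Cambridge University Press, 2014.
\bibitem{DFT} A. Debussche, M. Fuhrman and G. Tessitore, Optimal control of a
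stochastic heat equation with boundary-noise and boundary-control, ESAIM Control
Optim. Calc. Var. 13 (2007).
\bibitem{DG} A. Dunlap and Y. Gu, A forward-backward SDE from the 2D nonlinear
stochastic heat equation, Ann. Probab. 50 (2022).
\bibitem{FSTT} K. Fellner, S. Sonner, B.~Q. Tang and D.~D. Thuan, Stabilisation
by noise on the boundary for a Chafee--Infante equation with dynamical boundary
conditions, arXiv:1803.11058.
\bibitem{GH} M. Gerencs\'er and M. Hairer, Boundary renormalisation of SPDEs,
Comm. Partial Differential Equations 47 (2022).
\bibitem{GLT} G. Giacomin, H. Lacoin and F.~L. Toninelli, Marginal relevance of
disorder for pinning models, Comm. Pure Appl. Math. 63 (2010).
\bibitem{Gr} P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.
\bibitem{HLD} O. Hearder, C. Le Bris and A. Djurdjevac, A fully discrete
nonnegativity-preserving FEM for a stochastic heat equation, arXiv:2602.16508.
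\bibitem{Ma} B. Maslowski, Stability of semilinear equations with boundary and
pointwise noise, Ann. Scuola Norm. Sup. Pisa Cl. Sci. 22 (1995).
\bibitem{PW} A. Prohl and Y. Wang, Numerical methods for optimal control problems
with SPDEs, arXiv:2411.11239.
\bibitem{SV} R. Schnaubelt and M. Veraar, Stochastic equations with boundary
noise, arXiv:1001.2137.
\bibitem{Th} V. Thom\'ee, Galerkin Finite Element Methods for Parabolic Problems,
2nd ed., Springer, 2006.
\bibitem{Tr} F. Tr\"oltzsch, Optimal Control of Partial Differential Equations,
American Mathematical Society, 2010.
\bibitem{WD} W. Wang and J. Duan, Reductions and deviations for stochastic
partial differential equations under fast dynamical boundary conditions,
arXiv:math/0703042.
\bibitem{WY} R. Wei and J. Yu, The critical disordered pinning measure,
arXiv:2402.17642.
\bibitem{ZL} Q. Zhou and B. Li, Numerical analysis of a Neumann boundary control
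problem with a stochastic parabolic equation, arXiv:2104.09443.
\end{thebibliography}
\end{document}
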